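# A Sampling Constraint Breaks the Optimality of Kalman-Like Remote Estimation of Unstable Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sees a scalar Gauss–Markov source only when it samples, and its average sampling and transmission rates are limited to $f_s$ and $f_r$. Under either constraint alone, the monitor can ignore silent slots and propagate the last delivered sample. We prove that this Kalman-like estimator loses its optimality under both constraints, for every unstable source over an error-free channel. For mean-squared error (MSE), it is strictly suboptimal when $f_s/f_r$ is fixed in an interval $(n_0,2)$ and $f_r$ is small. We then find, in two low-rate limits, the least number of samples per transmission that meets a distortion target, with converses over all estimators. For a fixed source and suitably tuned rates, a biased estimator reduces the MSE in excess of the free-sampling optimum by a factor exponential in $1/f_r$. For outage probability, the same holds for the distortion itself. For outage at the critical transmission rate, with the source gain tending to one, the required numbers of samples converge to explicit limits $2+\Psi(x)$ for the Kalman-like estimator and $2+\Psi(x/2)$ for the best estimator, where $x$ is a scaling parameter. The saving reaches about 8% of all samples.

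## I. Introduction

Remote monitoring and networked control need an up-to-date estimate of a moving source, obtained with few measurements and few packets. Measuring and transmitting draw on different budgets. Banerjee and Ulukus [1] modeled this with separate average-rate constraints and characterized the policies that minimize the age of information. They treated delayed feedback in [2], and a single combined energy budget was studied in [3].

Age does not depend on the sampled values. An untransmitted sample is therefore wasted, and the sampling constraint of [1] is inactive once $f_s\ge f_r$. Estimation error behaves differently, because an untransmitted sample tells the sensor that no update is needed. We study estimation error in this regime.

Under a transmission constraint alone, the structure of the solution is well understood. Threshold triggering outperforms periodic triggering [4]. Majorization arguments show that a symmetric threshold and a Kalman-like estimator, which propagates the last delivered sample, are jointly optimal for symmetric unimodal noise [5]–[8]. Thus, although silence could carry information, an optimal monitor need not use it. Other works adopt this estimator as part of the model [9]. All of these works let the sensor observe the source for free.

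Asymmetric policies are known to help with bimodal noise [10] and when sensors share a collision channel [11]. Costly, adaptively timed observations have been studied in price setting [12] and change detection [13], and predictive triggers for estimation in [14]. These last three works do not optimize over the interpretation that a second agent gives to silence. To our knowledge, it was not known whether the structure of [5]–[8] survives a sampling constraint.

We show that it does not, already for one sensor, Gaussian noise, squared error and a perfect channel. As in Witsenhausen's example [15], a natural estimator fails in a small Gaussian team problem.

The mechanism is as follows. After one sample of an unstable source, the sensor can predict the slot in which the error will leave its tolerance window. It needs an additional sample only if the predicted path passes close to an end of the window. With a centered window, both ends cut through new paths in every slot. The monitor can instead move the window so that one end follows the same path in consecutive slots. The ambiguity at that end then has to be resolved only once.

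Theorem 1 proves strict suboptimality for MSE over an interval of ratios $f_s/f_r$, at low rates. Theorems 2 and 3 solve the team problem asymptotically in two limits, with explicit estimators and matching converses. In Theorem 2, the MSE gain is a vanishing fraction of the total MSE. In Theorem 3, which concerns outage, the gain is a constant fraction of the sampling rate. We make no claim for stable sources or random walks.

## II. System Model and Problem Formulation

The source is
$$X(t+1)=aX(t)+W(t),\qquad X(0)=0,\qquad a>1,$$
where the $W(t)$ are i.i.d. $\mathcal N(0,a^2-1)$. This variance is a normalization, and the case $a<-1$ follows by alternating signs.

In slot $t$, the sensor first decides whether to sample $X(t)$, indicated by $a_s(t)\in\{0,1\}$. It then decides whether to transmit its latest time-stamped sample, indicated by $a_r(t)\in\{0,1\}$. Decisions depend on the samples taken so far and on a random seed that the monitor also knows. The channel is error-free, except in Corollary 1. At the end of the slot, the monitor outputs $\hat X(t)$, which may be any function of the seed, the received packets and their arrival times.

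We consider the squared error $d(e)=e^2$ and the outage distortion $d(e)=\mathbf 1\{|e|>L\}$. Let $D^*(f_s,f_r)$ be the infimum of
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,d\big(X(t)-\hat X(t)\big)$$
subject to
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,a_s(t)\le f_s,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,a_r(t)\le f_r .$$
The *Kalman-like* estimator is $\hat X(t)=a^{t-s}X(s)$, where $X(s)$ is the latest delivered sample. Let $D^{\rm kal}(f_s,f_r)$ be the infimum with this estimator and an unrestricted sensor. We write
$$\theta=1/f_r,\qquad n=f_s/f_r,\qquad D_\infty=D^*(1,f_r).$$
If $n\le1$, every sample can be delivered, and $D^*=D^{\rm kal}$.

Logarithms are natural, and $Z$ is a standard normal variable with density $\varphi$. The letter $K$ denotes a positive constant that may depend on $a$ and on fixed auxiliary parameters, but not on $L$ or the policy. A quantity is *negligible* if it is $O(L^{-j})$ for every $j$. We use Anderson's inequality [16] in the following form: for centered Gaussian $Y$ and any constant $c$, $|Y-c|$ is stochastically at least as large as $|Y|$.

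## III. Policy Design

We first reduce the problem to one cycle between deliveries. Let $X_k$ be a copy of the source with $X_0=0$. A *pure plan* consists of:

- deterministic estimates $\hat c_k$, used while the channel is silent;
- sampling slots $1\le S_1<S_2<\cdots$, each determined by the earlier samples;
- a rule that transmits the $N$th sample and ends the cycle at $\tau=S_N$.

We also allow the null plan $\tau=N=0$. A *plan* is a mixture of pure plans. Its cost is $C=\mathbb E\sum_{k<\tau}d(e_k)$, where $e_k=X_k-\hat c_k$. Let $C^*(\theta,n)$ be the infimum of $C$ subject to $\mathbb E\tau=\theta$ and $\mathbb EN\le n$. Define $C^{\rm kal}$ in the same way with $\hat c\equiv0$.

**Lemma 1.** *The functions $C^*$ and $C^{\rm kal}$ are finite and convex on $(0,\infty)^2$. Moreover, $D^*=C^*(\theta,n)/\theta$ and $D^{\rm kal}=C^{\rm kal}(\theta,n)/\theta$.*

Appendix A contains the proof.

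Next, we define a reward $r$ and an exponent $p$ by
$$r(e)=1-e^2/L^2,\ \ p=1\quad\text{(MSE)},\qquad r(e)=1-2\cdot\mathbf 1\{|e|>L\},\ \ p=0\quad\text{(outage)}.$$
For MSE, $L$ is a free parameter. Put
$$\Theta(L)=\sum_{k\ge0}\mathbb P(|X_k|\le L),\qquad G(L)=\sum_{k\ge0}\mathbb E\,r(X_k)^+ .$$
The function $\Theta$ is continuous and increasing, and $\Theta(L)=\log_aL+O(1)$ for fixed $a$. The *regret* of a plan is $R=G(L)-\mathbb E\sum_{k<\tau}r(e_k)$. Thus,
$$R=G(L)-\mathbb E\tau+C/L^2\quad\text{(MSE)},\qquad R=\Theta(L)-\mathbb E\tau+2C\quad\text{(outage)}.\tag{1}$$
For a pure plan, $R=\sum_k(s_k+\mathbb E\ell_k)$, where
$$s_k=\mathbb E\,r(X_k)^+-\mathbb E\,r(e_k)^+,\qquad \ell_k=r(e_k)^+\mathbf 1\{\tau\le k\}+r(e_k)^-\mathbf 1\{\tau>k\}.$$
The *shift loss* $s_k$ is nonnegative by Anderson's inequality. The two terms of $\ell_k$ are the *early loss* and the *late loss*. Since $R\ge0$, for MSE and every $L$ we have
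$$\theta D_\infty\ge L^2\big(\theta-G(L)\big).\tag{2}$$
When $\Theta(L)=\theta$, the right side equals $\sum_k\mathbb E[X_k^2;|X_k|\le L]$, which is of order $L^2$.

We use the rescaled variables
$$\xi_k=a^{-k}X_k,\qquad c_k=a^{-k}\hat c_k,\qquad \omega_k=La^{-k},\qquad J_k=[l_k,u_k]=[c_k-\omega_k,\,c_k+\omega_k].$$
Then $|e_k|\le L$ exactly when $\xi_k$ lies in the *window* $J_k$. The process $\xi$ has independent Gaussian increments, and $\xi_k-\xi_j$ has standard deviation $\sigma_{jk}=(a^{-2j}-a^{-2k})^{1/2}$. For a reference slot $t$, we write $\sigma=a^{-t}$. If $\xi_k$ is at distance $\rho\,\omega_k$ from the nearest endpoint of $J_k$, then
$$\rho^p\le|r(e_k)|\le3\max\{\rho^p,\rho^{2p}\}.\tag{3}$$

The next two lemmas hold for every estimator.

**Lemma 2.** *Fix $\delta\in(0,1)$ and $b>a^2$. For large $L$, every pure plan satisfies the following.*

1. *If $\omega_k\le1/2$, then $s_k\ge\omega_k\min\{c_k^2,1\}/K$.*
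2. *$\mathbb P(\tau\le k)\le R/\delta+\mathbb P(|X_k|>(1-\delta)L)$.*
3. *If the plan is not null and $S_1>k$, then $\mathbb E\ell_k\ge\mathbb E\,r(X_k)^-$.*
4. *$\mathbb P(N\le1)\le KR^{1/b}$, up to a negligible term.*

*Parts 2 and 3 hold for all $a$ and $L$.*

**Lemma 3.** *Consider a non-null pure plan with $S_1\le t$. Let $0<\delta\le1/4$, $a^{t-k}\le\delta$, $z\ge2/\delta$ and $2z\sigma\le\omega_k$. For an endpoint of $J_k$, let the band $B$ consist of the points of $J_k$ whose distance from that endpoint lies in $[\delta z\sigma,z\sigma]$. Then*
$$\mathbb P(\xi_t\in B,\,N\le2)\le2e^{-\delta^2z^2/8}\,\mathbb P(\xi_t\in B)+K\Big(\frac{\omega_k}{\sigma}\Big)^pe^{(1+\delta)z^2/2}\,\mathbb E[\ell_k;\xi_t\in B],$$
*where $K$ depends only on $\delta$.*

Both lemmas are proved in Appendix B. Lemma 3 says that a plan with small regret must take a third sample on almost all of each band. The monitor should therefore make the bands overlap.

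Given the windows, a slot $t$, margins $z_k$, a number $M$ and a final slot $\bar k$, the *predictive rule* is as follows.

1. Take the first sample in slot $t$.
2. Take the second in the first slot $k>t$ with $[\xi_t-z_k\sigma,\,\xi_t+z_k\sigma]\not\subset J_k$.
3. If $S_2=j$, take the third in the first slot $k>j$ with $[\xi_j-M\sigma_{jk},\,\xi_j+M\sigma_{jk}]\not\subset J_k$.
4. After that, sample in every slot.

The first sample found outside its window is transmitted. The cycle ends in slot $\bar k$ at the latest.

The $(t,m,A)$ *plan* uses this rule with
$$M=\log L,\qquad \bar k=\lfloor M^2\rfloor,\qquad z_k=\max\Big\{1,\sqrt{2\big(A-p\log^+(\omega_k/\sigma)\big)^+}\Big\},$$
and with the estimator
$$\hat c_k=0\quad(k\le m),\qquad \hat c_k=a\hat c_{k-1}+(a-1)(L-M)\quad(k>m).\tag{4}$$
After $m$ silent slots, the monitor adds a constant to each prediction. This moves the unstable equilibrium of the error from the center of the window to a point near its upper end. The choice $m=\infty$ gives the Kalman-like estimator.

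**Lemma 4.** *Let $1/L\le\sigma\le L^{-1/2}$, $1\le A\le M^2/2$ and $\omega_m\le M^{-7}$, where $\omega_\infty=0$. As $L\to\infty$, the $(t,m,A)$ plan satisfies the following.*

1. *$\sum_ks_k\le K\omega_m^3$.*
2. *$\sum_{k\le t}\mathbb E\ell_k\le Ke^{-a^2\omega_t^2/2}$. For $k>t$, $\mathbb E\ell_k\le K\sigma e^{-A}\mathbf 1\{\omega_k\ge\sigma\}$, up to terms with a negligible sum.*
3. *For each $j>t$,*
$$\mathbb P(N\ge3,\,S_2\ge j)\le(1+o(1))\,\varphi(0)\,\sigma\sum_{k\ge j:\ \omega_k\ge\sigma}\big(1+\mathbf 1\{k\le m\}\big)(z_k+1)+K\sigma\sqrt A .$$
4. *$\mathbb E(N-3)^+=o(\sigma)$.*

Appendix C contains the proof.

**Theorem 1.** *Consider MSE. For every $a>1$ there is $n_0\in(1,2)$ such that, for each $n\in(n_0,2)$ and all sufficiently small $f_r$,*
$$D^*(nf_r,f_r)<D^{\rm kal}(nf_r,f_r).$$

Appendix D contains the proof.

**Remark 1.** Call a sensor policy symmetric if, for every seed, its decisions are unchanged when the innovations since the last delivered sample all change sign. The conditional mean at the monitor is then the Kalman-like estimate. Hence, in the regime of Theorem 1, no symmetric policy is optimal with any estimator.

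**Corollary 1.** *Fix rates at which $D^*<D^{\rm kal}$. Replace the channel by an i.i.d. erasure channel with success probability $q$ and instantaneous acknowledgments, on which an erasure looks like silence. The strict inequality persists for all $q$ sufficiently close to $1$.*

This is proved in Appendix A.

We now quantify the gain. Let $f_r=1/\Theta(L)$. For MSE, this only defines $L$. For outage, it selects the critical rate, below which (1) forces positive outage even with free sampling. We say that a distortion $D$ *meets the target* $\epsilon$ if
$$D\le(1+\epsilon)D_\infty\quad\text{(MSE)},\qquad \theta D\le\epsilon\quad\text{(outage)}.$$
Let $n^*(\epsilon)$ and $n^{\rm kal}(\epsilon)$ be the infima of the ratios $f_s/f_r$ at which $D^*$ and $D^{\rm kal}$ meet the target.

**Theorem 2.** *Consider either distortion. Fix $a>1$ and numbers $y,\gamma$ with*
$$1<y<\gamma<a^2y,\qquad \gamma>1+(1-a^{-2})y.\tag{5}$$
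*Let $L\to\infty$ along a sequence for which there are integers $t$ with $\omega_t^2/(2\log L)\to y$. Put*
$$\kappa=\sqrt{\frac{2y}{\pi}}\,\frac{(\log L)^2}{L\log a},\qquad g(v)=\gamma-1-p(1-v).$$
*Then*
$$n^{\rm kal}(L^{-\gamma})=2+\big(I^{\rm kal}(\gamma)+o(1)\big)\kappa,\qquad I^{\rm kal}(\gamma)=2\int_0^1\sqrt{g(v)^+}\,dv,$$
$$n^*(L^{-\gamma})=2+\big(I^*(\gamma)+o(1)\big)\kappa,\qquad I^*(\gamma)=\int_0^1\big(1+\mathbf 1\{v<\gamma/3\}\big)\sqrt{g(v)^+}\,dv .$$

**Remark 2.** The parameter $y$ records where the first sample falls on the slot lattice, and suitable sequences exist for every $y$. If $\gamma>a^2$, then (5) allows every lattice phase $y\in(\gamma/a^2,\gamma)$. We have $I^*<I^{\rm kal}$ exactly when $\gamma<3$. For MSE with $\gamma\le3/2$, we have $I^*=I^{\rm kal}/2$.

**Corollary 2.** *For every $a>1$ and each distortion, there are $c>0$ and rate pairs with $f_r=1/\Theta(L)\to0$ such that*
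$$D^*-D_\infty\le a^{-c/f_r}\,(D^{\rm kal}-D_\infty)\quad\text{(MSE)},\qquad D^*\le a^{-c/f_r}D^{\rm kal}\quad\text{(outage)},$$
*with positive right sides.*

Both results are proved in Appendix E.

For fixed $a$, the bands have small total probability. When the slots are short relative to the growth time of the source, they cover a constant fraction of the paths. Define
$$\Psi(x)=\mathbb E\min\{1,\,x/|Z|\}.$$

**Theorem 3.** *Consider outage and fix $x>0$. Let $a=e^h$, $L=\sqrt3\,\log(1/h)/(xh)$ and $f_r=1/\Theta(L)$. As $h\downarrow0$,*
$$n^{\rm kal}(\sqrt h)\to2+\Psi(x),\qquad n^*(\sqrt h)\to2+\Psi(x/2).$$

Appendix F contains the proof. The second limit is approached by adding an offset slightly smaller than $(a-1)L$ to the Kalman-like estimate in every second silent slot.

## IV. Numerical Results

With $E_1$ the exponential integral,
$$\Psi(x)=\mathbb P(|Z|\le x)+\frac{x}{\sqrt{2\pi}}E_1(x^2/2).$$
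The table evaluates the limits in Theorem 3. It does not describe a finite slot length.

| $x$ | Kalman-like estimator | Best estimator | Samples saved |
|---|---|---|---|
| 0.3 | 2.543 | 2.354 | 7.4% |
| 0.6 | 2.765 | 2.543 | 8.0% |
| 1.2 | 2.942 | 2.765 | 6.0% |

The gain disappears at both extremes. For small $x$ a third sample is rarely needed, and for large $x$ it is almost always needed.

## V. Conclusion

For unstable scalar Gauss–Markov sources, the joint optimality of symmetric triggering and Kalman-like estimation does not survive a separate sampling constraint. A monitor that biases its estimate during silence reduces the number of observations that the sensor needs. We determined the best possible reduction in two asymptotic regimes. Stable sources, random walks and channels with frequent erasures remain open.

## Appendix A: Proofs of Lemma 1 and Corollary 1

### A. Proof of Lemma 1

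Mixing plans gives convexity. Mixing the null plan with one-sample plans gives finiteness. Both functions are therefore continuous.

Run independent copies of a feasible plan, skipping null ones. By the renewal-reward theorem, both rate constraints hold and the distortion is $C/\theta$.

For the converse, take a feasible policy and let every packet reveal the sensor's whole history. Whether and when a sample will be transmitted is determined when it is taken, because nothing is learned before the next sample. Deliver each such sample at once, and use the Kalman-like estimate until the next sample. By Anderson's inequality, this does not increase the expected distortion. In all other slots, the monitor can reproduce its original estimate. A Kalman-like policy remains Kalman-like under this change.

Add a sample and a delivery in slot $T$. This cuts $[0,T)$ into a random number $H$ of cycles. Given the history at its start, each cycle is a pure plan.

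Fix $\delta>0$ and put $\bar H=(f_r+\delta)T$, so that $\mathbb EH\le\bar H$ for large $T$. Select the $j$th cycle, conditioned on $H\ge j$, with probability $\mathbb P(H\ge j)/\bar H$. Select the null plan otherwise. The resulting plan has
$$\mathbb E\tau=\frac1{f_r+\delta},\qquad \mathbb EN\le\frac{f_s+\delta}{f_r+\delta},$$
and its ratio $C/\mathbb E\tau$ is at most the average distortion over $[0,T)$. Let $T\to\infty$ and then $\delta\to0$, using continuity. ∎

### B. Proof of Corollary 1

A sensor can simulate erasures, so they cannot decrease $D^{\rm kal}$.

By continuity, there is a plan with $\mathbb E\tau>\theta$, $\mathbb EN<f_s\mathbb E\tau$ and $C<D^{\rm kal}\mathbb E\tau$. Ending its cycles by a large fixed slot preserves these inequalities, and we set $\hat c_k=0$ after that slot. By Carathéodory's theorem, we may take the mixture to be finite.

After an erasure, sample and transmit in every slot until success. The added cost per cycle is at most a constant times $\sum_{j\ge1}(1-q)^ja^{2j}$. This cost and the changes in both rates vanish as $q\to1$. ∎

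## Appendix B: Proofs of Lemma 2 and Lemma 3

### A. Proof of Lemma 2

*Part 1.* The variance $\nu$ of $\xi_k$ lies in $[1/2,1]$. Let $f$ be its density. For $|w|\le1/2$,
$$\frac{f(w+c)+f(w-c)}{2f(w)}=e^{-c^2/(2\nu)}\cosh(wc/\nu)\le e^{-c^2/4}.$$
Integrating against the even function $r^+$ gives $s_k\ge(1-e^{-c_k^2/4})\,\mathbb E\,r(X_k)^+$. The last expectation is at least $\omega_k/K$.

*Part 2.* Using $r\le(r-\delta)^++\delta$ and Anderson's inequality,
$$R\ge\mathbb E\,r(X_k)^+-\mathbb E[r(e_k);\tau>k]\ge\mathbb E\min\{r(X_k)^+,\delta\}-\delta\,\mathbb P(\tau>k).$$
The claim follows because $r(e)\ge\delta$ for $|e|\le(1-\delta)L$.

*Part 3.* Here $\tau>k$ surely, so this is Anderson's inequality.

*Part 4.* We may assume $R<1$, which excludes the null plan. Let $j=S_1$. Parts 2 and 3 give
$$\mathbb P(N=1)\le R/\delta+\mathbb P(|X_j|>(1-\delta)L),\qquad \mathbb P(|X_{j-1}|>(1+\delta)L)\le R/\delta .$$
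If $a^j\le\sqrt L$, the tail probability of $X_j$ is negligible. Otherwise, the variance ratio of $X_j$ to $X_{j-1}$ is $a^2+o(1)$. For $\zeta^2<b$, Gaussian tails satisfy $\mathbb P(|Z|>w)\le K\,\mathbb P(|Z|>\zeta w)^{1/b}$ for all $w\ge0$. Taking $\delta$ small proves the claim. ∎

### B. Proof of Lemma 3

Let $F$ be the event that $\tau>t$ and no sample is scheduled in $(t,k]$. This event is determined by the source up to slot $t$.

We have $(1-\delta^2)\sigma^2\le\sigma_{tk}^2\le\sigma^2$. Hence, with probability at least $e^{-(1+\delta)z^2/2}/K$, the increment $\xi_k-\xi_t$ exceeds $(z+1)\sigma$ in the outward direction. On $F\cap\{\xi_t\in B\}$, such an increment gives $\ell_k\ge(\sigma/\omega_k)^p$ by (3). This bounds $\mathbb P(F,\,\xi_t\in B)$ by the second term of the lemma.

Outside $F$, the inequality $N\le2$ implies $\tau\le k$. Indeed, $\tau>k$ would require samples in each of $[1,t]$, $(t,k]$ and $(k,\infty)$.

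Suppose that $\tau\le k$, $\xi_t\in B$ and $|\xi_k-\xi_t|\le\delta z\sigma/2$. Then $\xi_k$ lies at least $\sigma$ inside $J_k$, so again $\ell_k\ge(\sigma/\omega_k)^p$. The condition on the increment fails with probability at most $2e^{-\delta^2z^2/8}$, independently of $\xi_t$. Adding these three bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 4

By (4), for $k\ge m$,
$$u_k=(L-M)a^{-m}+Ma^{-k},\qquad l_k=(L-M)a^{-m}-(2L-M)a^{-k}.\tag{6}$$
Thus, for every $j$, both endpoints move inward by at least $(1-1/a)Ma^{-j}$ between slots $j$ and $j+1$.

Let $\Omega$ be the event that $\xi_{\bar k}\notin J_{\bar k}$ and
$$\sup_{k>j}|\xi_k-\xi_j|\le(1-1/a)Ma^{-j}\quad\text{for all }j\le\bar k.$$
The Gaussian maximal inequality and the bound $\mathbb P(\xi_k\in J_k)\le K\omega_k$ show that $\mathbb P(\Omega^c)$ is negligible. On $\Omega$, a path that leaves the windows never returns.

*Part 1.* As a function of $c_k$, the quantity $\mathbb E\,r(e_k)^+$ is even and has second derivative bounded by $K\omega_k$. Since $|c_k|\le\omega_m$, we get $s_k\le K\omega_k\omega_m^2$. Sum over $k>m$.

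*Part 2.* Before slot $t$, the bound is a sum of Gaussian tails. Also $\ell_t=0$.

Early loss occurs only on $\Omega^c$. Its total expectation is at most $\bar k\,\mathbb P(\Omega^c)+K\sum_{k>\bar k}\omega_k$, which is negligible.

Suppose $t<k<S_2$. Then $\xi_t$ is at distance at least $z_k\sigma$ from both endpoints, and so $\omega_k\ge\sigma$. By (3), an endpoint at distance $w\sigma$ contributes a conditional late loss of at most $K(\sigma/\omega_k)^pe^{-w^2/2}$. Integrating over $w\ge z_k$ against the bounded density of $\xi_t$ gives
$$K\sigma(\sigma/\omega_k)^pe^{-z_k^2/2}\le K\sigma e^{-A}.$$
Between the second and third samples, the same tail bound gives at most $Ke^{-M^2/2}$ per slot. There is no late loss in a sampled slot.

*Part 3.* If $N\ge3$ and $S_2=k$, then $\xi_k\in J_k$, and either $\xi_t>u_k-z_k\sigma$ or $\xi_t<l_k+z_k\sigma$. Given the increment $\xi_k-\xi_t$, each case confines $\xi_t$ to an interval of length at most $z_k\sigma+|\xi_k-\xi_t|$. Each case therefore has probability at most $(1+o(1))\varphi(0)\sigma(z_k+1)$.

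The second sample occurs no later than the first slot with $\omega_k<\sigma$. That slot contributes at most $K\sigma\sqrt A$.

By (6), the upper-endpoint cases for all $k>m$ lie in the single event
$$\big|\xi_t-(L-M)a^{-m}\big|\le\sqrt{2A}\,\sigma+Ma^{-m}+\sup_{k>t}|\xi_k-\xi_t| .$$
Since $Ma^{-m}\le\sigma$, this event has probability at most $K\sigma\sqrt A$.

*Part 4.* Work on $\Omega\cap\{S_2=j\}$.

First suppose $a^{-j}>\sigma M^{-6}$. Then $\omega_j>M^{-6}$ and $j<m$, so $|\xi_{j+1}|\ge\omega_j-2M\sigma>\omega_{j+1}$. Hence $N\le3$.

For the other $j$, the event $N\ge4$ implies that the interval tested in step 3 meets both $J_{S_3}$ and its complement. Thus $\xi_j$ is within $Ma^{-j}$ of one of at most $2M^2$ endpoints. This has probability at most $KM^3a^{-j}$.

Summing over $j$ gives $\mathbb P(N\ge4)\le K\sigma M^{-3}$. Since $N\le M^2$, the claim follows. ∎

## Appendix D: Proof of Theorem 1

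We first prove the statement for a priced problem. In this appendix, $K$ does not depend on the price $\mu$.

**Lemma 5.** *For MSE, there is $\mu_0\in(0,1/2)$ with the following property. For each $\mu_1\in(0,\mu_0)$, all large $L$ and all $\mu\in[\mu_1,\mu_0]$, the infimum of $R+\mu\,\mathbb EN$ over all plans is strictly smaller than its infimum over plans with $\hat c\equiv0$.*

*Proof.* Lemma 4 with $m=\infty$, $A=\log L$ and $\sigma$ of order $L^{-0.9}$ gives a reference plan with
$$R+\mu\,\mathbb EN\le2\mu+L^{-0.8}\qquad(0\le\mu\le1).\tag{7}$$
Take a pure plan with $\hat c\equiv0$ that is within $L^{-2}$ of the restricted infimum. For small $\mu_0$, (7) and part 3 of Lemma 2 show that it is not null and that its first sampling slot $t$ has $\omega_t\ge1$. Thus $\sigma\ge1/L$.

We also have $\sigma\le L^{-1/2}$. Otherwise, let $t'\ge t$ be the last slot with $a^{-t'}>L^{-1/2}$. Part 2 of Lemma 2 gives $\mathbb P(N=1)\le KR$, up to a negligible term. Apply Lemma 3 at $t'$ with $\delta=1/4$, $z=20$ and $\omega_k\in[40a^{-t'},40a^{1-t'})$. It gives $\mathbb P(N\ge3)\ge L^{-1/2}/K-KR$. For small $\mu_0$, we obtain $R+\mu\,\mathbb EN\ge2\mu+\mu_1L^{-1/2}/K$, contradicting (7).

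Put $A=\log(1/\mu)$, and let $m$ be the first slot with $\omega_m\le\sigma/\mu$. Define
$$F=\{|\xi_t|\le\sqrt a\,\omega_m\},\qquad Q=\frac{\varphi(0)\,\sigma}{\log a}\int_0^A\sqrt{2(A-w)}\,dw .$$
The quantity $Q$ is of order $\sigma A^{3/2}$. Below, we take $\mu_0$ small and then $L$ large.

*The given plan on $F$.* On $F$ we have $r(X_t)\ge1/2$, so $\mu N+\ell_t\ge2\mu+\mu\mathbf 1\{N\ge3\}$.

Fix a small $\delta$. Apply Lemma 3 at both endpoints of every window with $\delta A\le\log(\omega_k/\sigma)\le(1-2\delta)A$, choosing $z$ by
$$(1+\delta)z^2/2=(1-\delta)A-\log(\omega_k/\sigma).$$
For large $A$, these bands are disjoint and lie in $[-\omega_m,\omega_m]$. The coefficient of the loss in Lemma 3 is $Ke^{(1-\delta)A}\le1/\mu$. The total probability of the bands, divided by $2Q$, is arbitrarily close to one for small $\delta$ and large $A$. Therefore,
$$\mathbb E\Big[\mu N+\sum_{k\ge t}\ell_k;\,F\Big]\ge2\mu\,\mathbb P(F)+1.8\,\mu Q.\tag{8}$$

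*A better plan.* Use the estimator (4). On $F$, follow the $(t,m,A)$ plan. Outside $F$, follow the given plan, but end the cycle in slot $m$ at the latest. The losses before slot $t$ do not change.

On $F$ we now have $S_2\ge m$. The late loss on $F$ in the slots $t<k<m$ requires an increment of at least $\omega_k-\sqrt a\,\omega_m$. Its total is at most $K(\sigma/\mu)e^{-1/(K\mu^2)}$. For $k\ge m$, use parts 2–4 of Lemma 4, with $j=m$ in part 3. The left side of (8) becomes at most
$$2\mu\,\mathbb P(F)+(1+o(1))\mu Q+K\mu\sigma A\le2\mu\,\mathbb P(F)+1.1\,\mu Q .$$

Outside $F$, the number of samples does not increase, and $\ell_k$ is unchanged for $k<m$. For $k\ge m$ there is only early loss, and $J_k\subset J_m$. Hence
$$\sum_{k\ge m}\mathbb E[\ell_k;F^c]\le\sum_{k\ge m}\mathbb P(F^c,\,\xi_k\in J_k)\le K(\sigma/\mu)e^{-1/(K\mu^2)}\le0.1\,\mu Q .$$

Finally, the shift loss is at most $K(\sigma/\mu)^3\le0.1\,\mu Q$. The new plan is therefore better by at least $0.5\,\mu Q$, which exceeds $L^{-2}$. ∎

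We now return to the constrained problem. Suppose that $C^*(\theta,n)=C^{\rm kal}(\theta,n)$, where $n<2$ is fixed and $\theta$ is large.

Take a subgradient of $C^*$ at $(\theta,n)$, with first coordinate $\beta$. Since $C^*(\theta',n)\to0$ as $\theta'\to0$, we have $\beta\ge C^*(\theta,n)/\theta\ge D_\infty$. By (2), $\beta\to\infty$ as $\theta\to\infty$. Write the second coordinate as $-\beta\mu$, with $\mu\ge0$, and set $L=\sqrt\beta$.

By (1), every plan satisfies
$$R+\mu\,\mathbb EN\ge V:=G(L)-\theta+C^*(\theta,n)/L^2+\mu n .$$
Nearly optimal Kalman-like plans at $(\theta,n)$ have $\mathbb EN\le n$ and regret tending to $V-\mu n$. Hence $V\ge\mu n$, and both infima in Lemma 5 equal $V$. We exclude every value of $\mu$.

*Case 1: $\mu>\mu_0$.* Choose a constant $w\ge1$ so large that $Ke^{-a^2\omega^2/2}\le\frac{\mu_0}{2}\mathbb P(|Z|>\omega)$ for all $\omega\ge w$, where $K$ is from part 2 of Lemma 4. Use the $(t,\infty,\log L)$ plan with $\omega_t\in[w,aw)$. It has $\mathbb P(N=1)=\mathbb P(|Z|>\omega_t)+o(1)$ and $\mathbb E(N-2)^+=o(1)$. Thus
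$$\mu n\le V\le\mu\Big(2-\tfrac12\mathbb P(|Z|>aw)+o(1)\Big).$$
This is impossible when $n>n_0:=2-\frac13\mathbb P(|Z|>aw)$.

*Case 2: $\mu<\mu_1$.* By (7), the nearly optimal plans have $R\le3\mu_1$. Part 4 of Lemma 2 and Jensen's inequality give $\mathbb EN\ge2-K\mu_1^{1/b}-o(1)$. This exceeds $n$ if $\mu_1$ is chosen small in terms of $n$.

*Case 3: $\mu_1\le\mu\le\mu_0$.* This contradicts Lemma 5.

The theorem now follows from Lemma 1. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 2

Here $\sigma=a^{-t}\sim\sqrt{2y\log L}/L$. Write $\omega_k=L^{-v_k}$. The $v_k$ have spacing $\log a/\log L$, and
$$\kappa\sim\varphi(0)\,\sigma\sqrt{2\log L}\;\frac{\log L}{\log a}.\tag{9}$$

### A. Achievability

Fix a small $\delta>0$ and put $A=(\gamma-1+\delta)\log L$. For the Kalman-like estimator, let $m=\infty$. Otherwise, let $m$ be the first slot with $v_m\ge\gamma/3+\delta$. Lemma 4 and (5) give
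$$R\le L^{-a^2y+o(1)}+L^{-\gamma-\delta+o(1)}=o(L^{-\gamma}).$$
In part 3 of Lemma 4, $v_k$ runs over $[-o(1),1+o(1)]$, and
$$z_k=\sqrt{2\log L}\,\Big(\sqrt{(g(v_k)+\delta)^+}+o(1)\Big).$$
By (9) and a Riemann sum, $\mathbb EN\le2+(I_\delta+o(1))\kappa$. Here $I_\delta$ tends to $I^{\rm kal}$ or $I^*$, respectively, as $\delta\to0$. It remains to arrange that $\mathbb E\tau=\theta$.

*Outage.* We have $C\le R$ and, by (1), $\theta-\mathbb E\tau\le R$. If $\mathbb E\tau>\theta$, mix with the null plan. Otherwise, with probability $\theta-\mathbb E\tau$, postpone the transmission by one slot and send a fresh sample. This adds at most $R$ to each of $C$ and $\mathbb EN$, so the target is met.

*MSE.* Replace $L$ by $L'\in[(1-\delta)L,(1+\delta)L]$ in the reward and the windows, keeping $t$, $m$, $M$ and the $z_k$ fixed. For small $\delta$, the bounds $R=o(L^{-\gamma})$ and $\mathbb EN\le2+(I_\delta+o(1))\kappa$ hold uniformly in $L'$.

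The events $\{\tau>k\}$ and $\{\xi_k\in J_k\}$ can differ only if $\ell_k\ge\eta$ or $|r(e_k)|<\eta$. For $\eta\le1/2$, we have $\sum_k\mathbb P(|r(e_k)|<\eta)\le K\eta$. Also $\sum_{k>m}\omega_k\to0$. Hence $\mathbb E\tau=\Theta(L')+o(1)$.

It follows that $\mathbb E\tau-\theta$ has opposite signs at the two extreme values of $L'$. Moreover, $\mathbb E\tau$ is continuous in $L'$, because $\tau$ is bounded and ties have probability zero. Choose $L'$ with $\mathbb E\tau=\theta$. By (1) and (2),
$$C=L'^2\big(\theta-G(L')+R\big)\le\theta D_\infty+o(L^{2-\gamma}).$$
Since $\theta D_\infty\ge L^2/K$, the target is met.

### B. Converse

If the target is met at ratio $n$, there is a plan with
$$\mathbb EN\le n,\qquad R\le KL^{-\gamma}.\tag{10}$$
For outage, this follows from (1).

For MSE, it suffices to show that (2) is tight up to a negligible term. Sample in every slot with $\hat c\equiv0$, and stop at the first exit from the windows. The cost is at most $\sum_k\mathbb E[X_k^2;|X_k|\le L]$. By the no-return property in Appendix C, the deficit $\theta-\mathbb E\tau\ge0$ is negligible. Remove it by mixing in, with negligible weight, the one-sample plan of length $\lceil\theta\rceil+1$, whose cost is $O(L^2)$.

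*Cycles with fewer than two samples.* For a pure plan with $S_1\le t$, part 2 of Lemma 2 and $y>1$ give $\mathbb P(N\le1)\le KR+o(\sigma)$. Every other pure plan has $R\ge L^{-y+o(1)}$, by part 3 or because it is null. For such a plan, part 4 gives
$$\mathbb P(N\le1)\le R\,L^{y(1-1/b)+o(1)}.$$
Average over the mixture, take $b$ close to $a^2$, and use (5) and (10). We obtain $\mathbb P(N\le1)=o(\sigma)$. Therefore,
$$\mathbb EN\ge2+\mathbb P(N\ge3)-o(\kappa).\tag{11}$$

*Choice of bands.* Fix a small $\delta\in(0,\gamma-y)$. By Markov's inequality, with probability $1-o(1)$ the selected pure plan has $R\le L^{-\gamma+\delta}$. Fix such a plan. It is not null and has $S_1\le t$.

Let $\mathcal K$ be the interval of slots with $v_k\in[\delta,1-\delta]$ and $g(v_k)\ge4\delta$. For $k\in\mathcal K$, define $\zeta_k$ by
$$(1+\delta)\zeta_k^2/2=(g(v_k)-2\delta)\log L .$$
With $z=\zeta_k$, the last term in Lemma 3 is at most $L^{-1-\delta+o(1)}$.

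Part 1 of Lemma 2 gives $c_k=o(1)$ uniformly on $\mathcal K$. It also gives $c_k=o(\omega_k)$ when $v_k\le\gamma/3-\delta$. Hence each band $B$ at a slot $k\in\mathcal K$ satisfies
$$\mathbb P(\xi_t\in B,\,N\ge3)=(1-\delta+o(1))\,\varphi(0)\,\zeta_k\sigma .\tag{12}$$

*The windows are almost nested.* We claim that, for $j<k$ in $\mathcal K$,
$$u_k\le u_j+3\sigma,\qquad l_k\ge l_j-3\sigma.\tag{13}$$
Suppose the first inequality fails. Then $[u_k-2\sigma,u_k-\sigma]$ lies at least $\sigma$ inside $J_k$ and at least $\sigma$ outside $J_j$. Since $\sigma_{jk}\le a^{-j}=o(\sigma)$, both $\xi_j$ and $\xi_k$ lie in this interval with probability at least $\sigma/K$.

On that event, $\tau>j$ or $\tau\le k$, so $\ell_j+\ell_k\ge(\sigma/\omega_j)^p$. This gives $R\ge L^{-\gamma+g(v_j)+o(1)}$, a contradiction. The second inequality is symmetric.

*Counting disjoint bands.* Let $k-1$ and $k$ belong to $\mathcal K$. The inward displacements of the two endpoints between these slots sum to $2(a-1)\omega_k$. Call an endpoint of $J_k$ *new* if its displacement is at least $(a-1)\omega_k/2$.

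At least one endpoint is new. Both are new when $v_k\le\gamma/3-\delta$, and both are always new when $\hat c\equiv0$.

Every band lies within $K\sigma\sqrt{\log L}$ of its endpoint, and this distance is $o(\min_{k\in\mathcal K}\omega_k)$. By (13), the band at a new endpoint therefore misses all bands of earlier slots in $\mathcal K$, as well as the other band of its own slot.

Sum (12) over the new endpoints, and use (9) and (11). Letting $L\to\infty$ and then $\delta\to0$ gives the lower bounds with $I^*$ and $I^{\rm kal}$. ∎

### C. Proof of Corollary 2

Since $2-a^{-2}<\min\{a^2,3\}$, we can choose $y$ slightly above $1$ and $\gamma<3$ satisfying (5). By continuity, some $\gamma'>\gamma$ also satisfies (5) and has $I^*(\gamma')<I^{\rm kal}(\gamma)$.

Set $n=2+I\kappa$, with $I$ strictly between these two numbers. For large $L$, $D^*$ meets the target $L^{-\gamma'}$, while $D^{\rm kal}$ misses the target $L^{-\gamma}$. Since $L$ is of order $a^{1/f_r}$, any $c\in(0,\gamma'-\gamma)$ works. ∎

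## Appendix F: Proof of Theorem 3

Put $\lambda=\log(1/h)$ and fix a small $\delta>0$. In this appendix, $K$ depends only on $x$ and $\delta$. We use only those parts of Lemmas 2 and 3 that are uniform in $a$.

Let $\mathcal K=\{k:\delta\le\omega_k\le1/\delta\}$. Write
$$\Delta_k=u_{k-1}-u_k,\qquad \Delta_k'=l_k-l_{k-1},$$
so that $\Delta_k+\Delta_k'=2(a-1)\omega_k$. Since $\omega_{k-1}-\omega_k\sim h\omega_k$, we have, for $i=1,2$ and $w/h\to x'$,
$$\sum_{k\in\mathcal K}\varphi(\omega_k)\min\{2(a-1)\omega_k,\,iw\}\to\int_\delta^{1/\delta}\varphi(\omega)\min\Big\{2,\frac{ix'}{\omega}\Big\}\,d\omega.\tag{14}$$
The right side tends to $\Psi(ix/2)$ as $\delta\to0$ and $x'\to x$.

### A. Converse

By (1), meeting the target yields a plan with $R\le4\sqrt h$. By Markov's inequality, it suffices to bound $\mathbb EN$ for pure plans with $R\le h^{1/2-\delta}$.

Let $t$ be the last slot with $\omega_t\ge(1-\delta)\sqrt{3\lambda}$, so that $\sigma\sim(1-\delta)xh/\sqrt\lambda$. If $S_1>t$, part 3 of Lemma 2, summed over the $\lfloor1/(h\lambda)\rfloor$ slots before $t$, gives
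$$R\ge h^{\frac32(1-\delta)^2-1+o(1)}>h^{1/2-\delta}.$$
Thus $S_1\le t$. Part 2 then gives $\mathbb P(N\le1)=o(1)$.

Apply Lemma 3 at both endpoints for every $k\in\mathcal K$, with $(1+\delta)z^2=(1-4\delta)\lambda$. The probabilities of these bands have a bounded sum, and the loss terms sum to at most $Kh^\delta$. Hence
$$\mathbb EN\ge2+\mathbb P(\xi_t\text{ lies in some band})-o(1).\tag{15}$$
Each band has length $w=(1-\delta)z\sigma$. The limit of $w/h$ tends to $x$ as $\delta\to0$.

For $k\in\mathcal K$, let $f$ be the density of $\xi_k$, whose variance tends to one. Then
$$s_k=\int_0^{|c_k|}\big(f(\omega_k-s)-f(\omega_k+s)\big)\,ds\ge\min\{c_k^2,1\}/K .$$
So $c_k\to0$ uniformly on $\mathcal K$. In particular, upper and lower bands are disjoint, and the density of $\xi_t$ on a band of slot $k$ is $\varphi(\omega_k)+o(1)$.

Suppose $\Delta_k<0$, with $k-1,k\in\mathcal K$. The event that $\xi_{k-1}\in(u_{k-1},u_k]$ and $-\delta\le\xi_k-\xi_{k-1}\le0$ has probability at least $|\Delta_k|/K$. On this event, $\ell_{k-1}+\ell_k\ge1$. The same argument applies at the lower endpoint. Therefore,
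$$\sum_k\big(\Delta_k^-+(\Delta_k')^-\big)\le KR=o(1).$$

Let $\tilde\Delta_k$ be the decrease, at slot $k$, of the running minimum of the $u_j$ over $\mathcal K$. Then $\tilde\Delta_k\le\Delta_k^+$ and $\sum_k\tilde\Delta_k\ge\sum_k\Delta_k$. It follows that $\sum_k(\Delta_k^+-\tilde\Delta_k)=o(1)$.

The upper band of slot $k$ adds a length of at least $\min\{\tilde\Delta_k,w\}$ to the union of the earlier upper bands. Treating the lower bands in the same way, the probability in (15) is at least
$$\sum_k\varphi(\omega_k)\big(\min\{\Delta_k^+,w\}+\min\{(\Delta_k')^+,w\}\big)-o(1).\tag{16}$$
The bracket is always at least $\min\{2(a-1)\omega_k,w\}$. For $\hat c\equiv0$, it equals $\min\{2(a-1)\omega_k,2w\}$. Both lower bounds now follow from (14).

### B. Achievability

Take either $\hat c\equiv0$ or the alternating estimator
$$\hat c_k=(1-\delta)(a-1)L\cdot\mathbf 1\{k\text{ is odd}\}.$$
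For the latter, $\Delta_k$ and $\Delta_k'$ are $(\delta+o(1))h\omega_k$ and $(2-\delta+o(1))h\omega_k$, in alternating order. In both cases the windows are nested.

Let $t$ be the last slot with $\omega_t\ge(1+\delta)\sqrt{3\lambda}$. Use the predictive rule with
$$z_k=z=(1+\delta)\sqrt\lambda,\qquad M=\lambda,\qquad \bar k=\lfloor\lambda^2/h\rfloor .$$
Let $\Omega$ be the event that $\xi_{\bar k}\notin J_{\bar k}$ and $|\xi_k-\xi_j|\le\lambda\sigma_{jk}$ for all $j<k\le\bar k$. Its complement has negligible probability. On $\Omega$, a one-step increment is at most $K\lambda\sqrt h\,a^{-k}=o(h\omega_k)$. So no path returns to the windows by slot $\bar k$ after leaving them.

*Regret.* We bound each contribution.

- The total early loss is negligible, as in Appendix C.
- The shift loss is at most $K\sum_kh^2\omega_k^3e^{-\omega_k^2/8}\le Kh$, by the integral formula for $s_k$. The initial slots with $\operatorname{Var}\xi_k<1/2$ have $\omega_k>L/2$ and add a negligible term.
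- The late loss before slot $t$ is at most $\bar k\,h^{\frac32(1+\delta)^2+o(1)}$.
- The late loss between the first two samples is at most $K\bar k\,\sigma e^{-z^2/2}$.
- The remaining late loss is negligible.

Thus $R=o(\sqrt h)$. The outage adjustment in Appendix E makes $\mathbb E\tau=\theta$ and meets the target.

*Third samples.* The slot $S_2$ is determined by $\xi_t$, so $|\xi_{S_2}-\xi_t|\le\sqrt z\,\sigma$ except with probability $o(1)$. On that event, $N\ge3$ implies that $\xi_t$ lies in
$$\bigcup_k\ [u_k-z\sigma,\,u_k+\sqrt z\,\sigma]\cup[l_k-\sqrt z\,\sigma,\,l_k+z\sigma].$$
These intervals have length $w\sim(1+\delta)^2xh$. Since the windows are nested, the probability of the union is at most the sum in (16) plus $O(\delta)+o(1)$. By (14), letting $h\to0$ and then $\delta\to0$ gives $\Psi(x)$ for $\hat c\equiv0$ and $\Psi(x/2)$ for the alternating estimator.

*Further samples.* We have $\mathbb E(N-3)^+=\sum_k\mathbb P(S_3\le k<\tau)$. Work on $\Omega\cap\{S_3\le k<\tau\}$, and put $j=S_2$. Step 2 of the rule and $\xi_k\in J_k$ give
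$$(1-Kh)\omega_j-z\sigma\le|\xi_t|\le(1+Kh)\omega_k+\lambda\sigma .$$
Hence $\omega_j-\omega_k\le Kh\sqrt\lambda$, and
$$\sigma_{jk}=\frac{(\omega_j^2-\omega_k^2)^{1/2}}{L}\le Kh^{3/2}.$$
By step 3 and nestedness, $\xi_j$ is within $\lambda\sigma_{jk}$ of the complement of $J_k$. So $\xi_k$ is within $K\lambda h^{3/2}$ of an endpoint of $J_k$, an event of probability at most $K\lambda h^{3/2}$. Summing over $k\le\bar k$ gives $\mathbb E(N-3)^+\le K\lambda^3\sqrt h\to0$. This proves both upper bounds. ∎
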